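# Chaotic and undecidable switching between fast tracks in the proximal gradient method with step size $1/\beta$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several fast tracks can lead to a minimizer of a convex function, even if zero is a relative interior subgradient and the partial $\mathcal U$-Hessian is positive definite. We ask whether proximal gradient iterates then settle on one track. For semialgebraic data and a constant step size, the answer changes at the step $1/\beta$, where $\beta$ is the Lipschitz constant of the gradient. With a shorter step and a one-dimensional $\mathcal U$-space, a run confined to finitely many fast tracks eventually stays on one of them. In any dimension, under a quadratic remainder condition and for all but finitely many shorter steps, every nonterminating run has a limiting direction and curvature. For the step $1/\beta$ we construct strongly convex semialgebraic problems, satisfying the same regularity assumptions, on which the iterates can switch between two fast tracks forever. In $\mathbb R^3$ they alternate for an open set of starting points. In $\mathbb R^5$ every pattern of switches occurs. In $\mathbb R^7$ it is undecidable whether the run from a given rational point settles.

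**Key words.** $\mathcal{VU}$-decomposition, fast track, proximal gradient method, identification, semialgebraic function, undecidability

**MSC codes.** 90C25, 49J52, 65K05, 14P10, 03D35

## 1. Introduction

Our setting is the composite problem
$$
\min_{x\in\mathbb R^n} f(x):=q(x)+h(x), \tag{1.1}
$$
where $q,h:\mathbb R^n\to\mathbb R$ are convex, $q$ is $C^2$, and $\nabla q$ is $\beta$-Lipschitz. The proximal gradient method with constant step size $1/\mu$ generates
$$
x^{k+1}=T(x^k),\qquad T(x):=\operatorname{prox}_{h,\mu}\big(x-\nabla q(x)/\mu\big). \tag{1.2}
$$

The $\mathcal{VU}$-theory of [15] separates the directions in which $f$ is smooth at a minimizer $\bar x$ from those in which it has a kink. Minimizing over the latter produces *fast tracks*, along which $f$ has a second-order expansion. Suppose that $0\in\operatorname{ri}\partial f(\bar x)$. If one track serves all relative interior subgradients, proximal points lie on it [20]. In the language of partial smoothness [16], the iteration (1.2) identifies the active manifold after finitely many steps [11, 17]. This is the basis for the Newton accelerations in [2]; see [18] for a recent calculus of the objects involved.

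Liu, Sagastizábal and Solodov [19] go beyond this situation. Their model function $\max\{\frac a2u^2,|v|\}$ has two fast tracks, which belong to different subgradients. Concerned that an algorithm might oscillate between such tracks, they make the subgradient a second variable of the $\mathcal U$-Lagrangian. Their rate analysis then rests on a *partial $\mathcal U$-Hessian*, which does not depend on the track being followed. In their experiment with this function, the proximal gradient iterates reach one track and remain on it. We ask whether that always happens: *can the proximal gradient method switch between fast tracks forever?*

Identification results that dispense with partial smoothness or with the relative interior condition [9, 10] confine the iterates to a set, but do not describe their motion inside it. Oscillation is known in smooth convex minimization [4, 7], but those examples are not semialgebraic. For semialgebraic data the available evidence points to regular behavior. Bounded descent sequences have finite length [1], and convergent analytic gradient trajectories have a limiting secant [14]. Moreover, when $\mu\ge\beta$ both halves of the step (1.2) are gradients of convex functions, so the overshooting caused by long steps is absent.

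We show that the answer depends on whether $\mu>\beta$ or $\mu=\beta$. Let $q$ and $h$ be semialgebraic, let $0\in\operatorname{ri}\partial f(\bar x)$, and let the partial $\mathcal U$-Hessian be positive definite.

For $\mu>\beta$ and $\dim\mathcal U=1$, a run confined to finitely many fast tracks settles on one (Theorem 3.3). For any $\dim\mathcal U$, under a quadratic remainder condition and for all but finitely many $\mu>\beta$, nonterminating runs have a second-order asymptotic expansion. This excludes endless switching between tracks whose curvatures differ in the direction of approach (Theorem 3.4).

For the standard choice $\mu=\beta$ both conclusions fail, already in $\mathbb R^3$ with $\dim\mathcal U=1$. In fact, the switches can be driven by an arbitrary compactly supported semialgebraic $C^2$ map (Theorem 4.3). We obtain one problem in $\mathbb R^5$ on which every itinerary between two tracks occurs, and one in $\mathbb R^7$ on which eventual identification is undecidable (Theorems 5.2 and 5.3). In these problems $f$ is strongly convex and $h$ is a maximum of finitely many $C^2$ functions. We know of no earlier example of either phenomenon for (1.2) with convex semialgebraic data. The simulation of machines by piecewise affine maps is classical [23, 3]; our contribution there is to realize it by a convex proximal gradient iteration.

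Section 2 states the assumptions and linearizes $T$. Section 3 treats $\mu>\beta$. The construction for $\mu=\beta$ is in Section 4, and its consequences are in Section 5. Section 6 discusses limitations.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\operatorname{proj}_C$ for the projection onto a closed convex set $C$. The point $\operatorname{prox}_{h,\mu}(w)$ is the minimizer of $h+\frac\mu2|\cdot-w|^2$. Iteration counters are superscripts for vectors and subscripts for scalars. For $\mu\ge\beta$ the map $T$ is nonexpansive, and (1.2) converges to a minimizer whenever one exists [6]. A run *terminates* if some iterate is a minimizer.

## 2. Fast tracks and the proximal gradient mapping

### 2.1. The $\mathcal{VU}$-objects

Normalize the minimizer so that $\bar x=0$ and $f(0)=0$. Put $\mathcal V:=\operatorname{span}\partial f(0)$ and $\mathcal U:=\mathcal V^\perp$. The components of a vector $s$ are $s_u$ and $s_v$, and we write $x=(u,v)$ and $x^k=(u^k,v^k)$. The bivariate $\mathcal U$-Lagrangian of [19] is
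$$
L(u,g):=\inf_{v\in\mathcal V}\{f(u,v)-\langle g,v\rangle\},\qquad u\in\mathcal U,\quad g\in\partial f(0),
$$
and $W(u,g)$ is the set where the infimum is attained. For $v\in W(u,g)$, the subgradient inequality gives the formula of [19, Theorem 2.5]:
$$
\partial_uL(u,g)=\{s_u:\ s\in\partial f(u,v),\ s_v=g\}. \tag{2.1}
$$
Also, $s\in\partial f(u,v)$ and $s_v\in\partial f(0)$ imply $v\in W(u,s_v)$.

The first assumption below is the one placed on $f$ in [19, Theorem 4.6]. The second quantifies it.

**(A)** $0\in\operatorname{ri}\partial f(0)$, and there is a symmetric positive definite $\overline H$ such that every element of $\partial_uL(u,g)$ equals $\overline Hu+o(|u|+|g|)$ as $(u,g)\to0$.

**(A+)** Assumption (A) holds with remainder $O(|u|^2+|g|^2)$, and $\nabla^2q$ is Lipschitz near $0$.

**Definition 2.1 (Fast track).** *A fast track is the graph of a $C^2$ map $w$ from a ball around $0$ in $\mathcal U$ to $\mathcal V$, with $w(0)=0$ and $\nabla w(0)=0$, such that $f(u,w(u))$ is $C^2$ and $W(u,g)=\{w(u)\}$ for some fixed $g\in\operatorname{ri}\partial f(0)$.*

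As in [19, Example 2.2], and unlike in [20], the track may depend on $g$. Fast tracks of a semialgebraic function are semialgebraic.

**Example 2.2 (Switching caused by a $\mathcal U$-step).** Let $q=0$ and $h(u,v)=\max\{\frac a2u^2,|v|\}$, with $a>0$. Then $L(u,g)=(1-|g|)\frac a2u^2$, so (A+) holds, and $v=\pm\frac a2u^2$ are fast tracks.

Suppose that $u\ne0$ and $\frac a2u^2<|v|\le1/\mu$. By the intermediate value theorem, the system
$$
t=\frac{\mu u}{\mu+a(1-\lambda)},\qquad \lambda=\mu\Big(|v|-\frac a2t^2\Big)
$$
has a solution with $\lambda\in[0,1]$. These are the optimality conditions for $T(u,v)=(t,\sigma\frac a2t^2)$, where $\sigma=\operatorname{sign}v$.

Now apply the $\mathcal U$-step of [19, (3.6)] along the tangent $(1,\sigma at)$, with $Q_k=1/a$. It leads to
$$
\Big(\frac{a^2t^3}{1+a^2t^2},\ -\sigma\frac a2t^2\,\frac{1-a^2t^2}{1+a^2t^2}\Big).
$$
For small $t$ this point again satisfies the conditions on $(u,v)$, with the opposite sign of $v$. The proximal points therefore change track at every iteration, because the tangent to one parabola crosses the other.

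From now on there is no $\mathcal U$-step, and any switching must come from (1.2) itself.

### 2.2. Linearization for short steps

Let $\mu>\beta$. Then $G:=\mu I-\nabla^2q(0)$ is positive definite, and we put $\langle x,y\rangle_G:=\langle Gx,y\rangle$. With $G_{uu}$ the compression of $G$ to $\mathcal U$, define
$$
Jx:=(G_{uu}+\overline H)^{-1}(Gx)_u\in\mathcal U.
$$
The restriction of $J$ to $\mathcal U$ is self-adjoint for $\langle\cdot,\cdot\rangle_G$. Its eigenvalues are
$$
\rho_i=\frac{r_i}{1+r_i}\in(0,1),\quad\text{where the } r_i \text{ are the eigenvalues of }\ \overline H^{-1/2}G_{uu}\overline H^{-1/2}. \tag{2.2}
$$

**Lemma 2.3 (Linearization).** *Let (A) hold and $\mu>\beta$. Then $0$ is the only minimizer of $f$. As $x\to0$, the point $p=T(x)$ satisfies*
$$
p_v=O(|p_u|^2),\qquad p=Jx+o(|x|).
$$
*Under (A+), the last remainder is $O(|x|^2)$.*

*Proof.* The relative interior condition gives $f(u,v)\ge\delta|v|$ for some $\delta>0$. Integrating (A) along rays gives $L(u,0)=\frac12\langle\overline Hu,u\rangle+o(|u|^2)$. These two facts imply uniqueness. They also show that $W(u,0)$ is nonempty, with elements of size $O(|u|^2)$. Since $f$ is locally Lipschitz, $f(u,0)=O(|u|^2)$.

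We have $|p|\le|x|$. The shifted subgradient of [19, Theorem 3.1] is
$$
s:=\mu(x-p)+\nabla q(p)-\nabla q(x)\in\partial f(p),
$$
and it satisfies $s=G(x-p)+o(|x|)$. For small $x$ we have $|s_v|\le\delta/2$, so
$$
\delta|p_v|\le f(p)\le f(p_u,0)+\tfrac\delta2|p_v|.
$$
This proves the first estimate.

By (2.1) and (A), $s_u=\overline Hp_u+o(|x|)$. Comparing the two expressions for $s_u$ gives $(G_{uu}+\overline H)p_u=(Gx)_u+o(|x|)$. Under (A+), each of these remainders is $O(|x|^2)$. ∎

### 2.3. Tools from tame geometry

*Definable* will mean definable in the real field expanded by the functions $t\mapsto t^\alpha$ on $(0,\infty)$, $\alpha\in\mathbb R$. This class contains the semialgebraic functions. It is closed under composition, and under suprema and limits with respect to a parameter. The structure is o-minimal and polynomially bounded [21], which has the following consequences.

**(D1)** A definable function of $t>0$ has a limit in $[-\infty,\infty]$ as $t\downarrow0$. Unless it vanishes for all small $t$, it is asymptotic to $ct^\alpha$ for some $c\neq0$ and $\alpha\in\mathbb R$ [8].

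**(D2)** Let $E$ be a definable $C^1$ function on a Euclidean space, $E_*\in\mathbb R$, and $\Omega$ a bounded set. There are $c,\delta>0$ and $\theta\in[0,1)$ such that $|\nabla E|\ge c(E-E_*)^\theta$ on $\Omega\cap\{0<E-E_*<\delta\}$ [13].

## 3. Selection of a track when $\mu>\beta$

Throughout this section, $q$ and $h$ are semialgebraic, (A) holds, and $\mu>\beta$.

### 3.1. Rescaled iterations

The main observation is that, magnified around a definable curve, $T$ becomes the gradient of a single convex function.

**Lemma 3.1 (Limits of rescaled steps).** *Let $\Pi$ be the $G$-orthogonal projector onto a subspace $Y$, and let $\alpha>0$. Let $\gamma,\widetilde\gamma$ be definable curves, with $\gamma(t)\to0$ as $t\downarrow0$. Define*
$$
R_t(y):=t^{-\alpha}\,\Pi\big[T(\gamma(t)+t^\alpha y)-\widetilde\gamma(t)\big],\qquad y\in Y.
$$
*Suppose that $R_{t_k}(y^k)$ is bounded for some positive $t_k\to0$ and some bounded sequence $y^k\in Y$. Then, as $t\downarrow0$, $R_t$ converges locally uniformly to the $G$-gradient of a definable convex $C^1$ function on $Y$.*

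*Proof.* The maps $R_t$ have a common Lipschitz constant, so $R_{t_k}(0)$ is bounded. By (D1), $R_t(0)$ is bounded as $t\downarrow0$.

We have $\operatorname{prox}_{h,\mu}=\nabla\pi$ for the convex semialgebraic function $\pi:=(\frac12|\cdot|^2+h/\mu)^*$. Put $b(t):=\gamma(t)-\nabla q(\gamma(t))/\mu$ and
$$
\Psi_t(y):=\mu t^{-2\alpha}\big[\pi(b(t)+t^\alpha Gy/\mu)-\pi(b(t))\big]-t^{-\alpha}\langle\widetilde\gamma(t),y\rangle_G .
$$
This function is convex on $Y$ and vanishes at $0$. Its $G$-gradient is
$$
\nabla_G\Psi_t(y)=t^{-\alpha}\,\Pi\big[\operatorname{prox}_{h,\mu}(b(t)+t^\alpha Gy/\mu)-\widetilde\gamma(t)\big].
$$

By continuity of $\nabla^2q$, the gradient step takes $\gamma(t)+t^\alpha y$ to $b(t)+t^\alpha Gy/\mu+o(t^\alpha)$, locally uniformly in $y$. Hence $R_t-\nabla_G\Psi_t\to0$ locally uniformly.

For each $y$, both $\Psi_t(y)$ and $\nabla_G\Psi_t(y)$ are therefore bounded as $t\downarrow0$, and they converge by (D1). The gradients have a common Lipschitz constant, so the convergence is locally uniform. The function $\lim\Psi_t$ has the required properties. ∎

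The next proof is the usual finite-length argument, as in [1], with an extra variable to absorb errors.

**Lemma 3.2 (Convergence of rescaled iterates).** *Let $y^{k+1}=M_{t_k}(y^k)$ be a sequence in a closed ball of $Y$, where $t_k>0$ tends to zero at least geometrically. Suppose that the family $M_t$ is definable and, as $t\downarrow0$, converges uniformly on that ball to $\nabla_G\Psi$, where $\Psi$ is a definable convex $C^1$ function on $Y$. Then $y^k$ converges.*

*Proof.* In this proof, norms and gradients on $Y$ refer to $\langle\cdot,\cdot\rangle_G$. By (D1), the supremum of $|M_t-\nabla\Psi|$ over the ball is bounded by a positive power of $t$ for small $t$. Thus
$$
y^{k+1}=\nabla\Psi(y^k)+e^k,\qquad |e^k|\le\varepsilon_k:=C\vartheta^k,
$$
for some $C>0$ and $\vartheta\in(0,1)$.

Let $E_0:=\frac12|\cdot|^2-\Psi$ and $d_k:=|\nabla E_0(y^k)|$. Then $y^{k+1}-y^k=-\nabla E_0(y^k)+e^k$, and convexity of $\Psi$ gives
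$$
E_0(y^{k+1})\le E_0(y^k)+\langle\nabla E_0(y^k),y^{k+1}-y^k\rangle+\tfrac12|y^{k+1}-y^k|^2
\le E_0(y^k)-\tfrac12d_k^2+\tfrac12\varepsilon_k^2.
$$
Set $E(y,\varepsilon):=E_0(y)+\varepsilon^2/(1-\vartheta^2)$. The bounded sequence $E(y^k,\varepsilon_k)$ decreases by at least $\frac12(d_k^2+\varepsilon_k^2)$ at step $k$. Let $\Delta_k>0$ be its excess over its limit.

By (D2), $\Delta_k^\theta\le C'(d_k+\varepsilon_k)$ for large $k$. Therefore, for some $c'>0$,
$$
\Delta_k^{1-\theta}-\Delta_{k+1}^{1-\theta}\ge(1-\theta)\Delta_k^{-\theta}(\Delta_k-\Delta_{k+1})\ge c'(d_k+\varepsilon_k)\ge c'|y^{k+1}-y^k|.
$$
Summing over $k$ proves convergence. ∎

### 3.2. One-dimensional $\mathcal U$-spaces

**Theorem 3.3 (Selection of a track).** *Let $q,h$ be semialgebraic, let (A) hold with $\dim\mathcal U=1$, and let $\mu>\beta$. Every nonterminating run of (1.2) has the following properties.*

(i) *The quotient $v^k/|u^k|^2$ converges.*

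(ii) *If the iterates eventually lie in a finite union of fast tracks, then they eventually all lie on one of them.*

*Proof.* Let the unit vector $e$ span $\mathcal U$, and let $Je=\rho e$. Let $\Pi$ be the $G$-orthogonal projector onto the $G$-orthogonal complement $Y$ of $e$. Write $x^k=t_ke+\Pi x^k$.

By Lemma 2.3, $x^k\to0$ and $v^k=O(|u^k|^2)$. Hence $u^k\ne0$ for large $k$, and
$$
|t_k|/|u^k|\to1,\qquad \Pi x^k=\Pi v^k=O(t_k^2),\qquad t_{k+1}/t_k\to\rho\in(0,1).
$$
Replacing $e$ by $-e$ if necessary, we have $t_k>0$ for large $k$.

*Claim.* Let $\alpha>1$, and let $w$ be a semialgebraic $C^1$ curve in $Y$ with $w(0)=w'(0)=0$. If $y^k:=t_k^{-\alpha}(\Pi x^k-w(t_k))$ is bounded, then it converges.

To prove this, put $\gamma(t):=te+w(t)$ and define $\tau=\tau(t,y)$ by $T(\gamma(t)+t^\alpha y)\in\tau e+Y$. Locally uniformly in $y\in Y$, Lemma 2.3 gives $\tau/t\to\rho$, and nonexpansiveness gives $\tau(t,y)-\tau(t,0)=O(t^\alpha)$. Since $w'(0)=0$,
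$$
w(\tau(t,y))=\widetilde\gamma(t)+o(t^\alpha),\qquad\text{where }\widetilde\gamma(t):=w(\tau(t,0)).
$$
With $R_t$ as in Lemma 3.1, we have $y^{k+1}=M_{t_k}(y^k)$ for
$$
M_t(y):=\tau^{-\alpha}\big[\Pi T(\gamma(t)+t^\alpha y)-w(\tau)\big]=(t/\tau)^\alpha\big(R_t(y)+o(1)\big).
$$
In particular, $R_{t_k}(y^k)$ is bounded. Lemma 3.1 gives $M_t\to\rho^{-\alpha}\nabla_G\Psi$ with $\Psi$ convex, $C^1$ and definable. The claim follows from Lemma 3.2.

Taking $w=0$ and $\alpha=2$ proves (i), because $v^k$ is the $\mathcal V$-component of $\Pi x^k$.

For (ii), write each track near $0$ as $\{te+w_i(t)\}$, with $w_i(t)\in Y$. The curves $w_i$ are semialgebraic and $C^2$, and $w_i(t)=O(t^2)$. Keep only the tracks $w_1,\dots,w_N$ that contain infinitely many iterates. If these agree for small $t>0$, we are done.

Otherwise (D1) gives $\max_i|w_i(t)-w_1(t)|\sim ct^\alpha$, with $c>0$ and $\alpha\ge2$, and one index attains the maximum for all small $t$. For this $\alpha$ and $w=w_1$, the sequence $y^k$ is bounded, and $|y^k|$ has both $0$ and $c$ as cluster points. This contradicts the claim. ∎

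### 3.3. Higher-dimensional $\mathcal U$-spaces

Call $\mu>\beta$ *resonant* if $\rho_i=\rho_j^2$ for some eigenvalues in (2.2).

**Theorem 3.4 (Second-order expansion).** *Let $q,h$ be semialgebraic and let (A+) hold. Only finitely many $\mu>\beta$ are resonant. For any other $\mu>\beta$ and any nonterminating run of (1.2), there are an eigenvalue $\rho$ in (2.2) and a vector $y^*\in\mathbb R^n$ such that*
$$
x^k=\sum_{\rho^2<\lambda\le\rho}\lambda^kc^\lambda+\rho^{2k}y^*+o(\rho^{2k}). \tag{3.1}
$$
*Here $\lambda$ runs over the distinct eigenvalues in (2.2), $c^\lambda\in\mathcal U$, $Jc^\lambda=\lambda c^\lambda$, and $c^\rho\ne0$.*

*Consequently $u^k/|u^k|$ has a limit $e$, and $v^k/|u^k|^2$ converges. All fast tracks $w$ that contain infinitely many iterates have the same value of $\nabla^2w(0)[e,e]$.*

*Proof.* The symmetric matrix in (2.2) is affine in $\mu$. By Rellich's theorem [12, Chapter II, §6], its eigenvalues can be labeled as real analytic functions $r_i(\mu)$ on all of $\mathbb R$. Each tends to $\pm\infty$ as $\mu\to\pm\infty$.

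A resonance means that $r_i(1+2r_j)=r_j^2$. This identity fails where $r_j=-1/2$, so its solutions are isolated. The resonant set is thus countable and semialgebraic, hence finite.

Now fix a nonresonant $\mu$ and a nonterminating run. By Lemma 2.3, $u^k\neq0$ for large $k$, and
$$
u^{k+1}=Ju^k+O(|u^k|^2),\qquad v^k=O(|u^k|^2).
$$
Taking $G$-norms shows that $\rho:=\limsup|u^k|^{1/k}$ lies in $(0,1)$.

We use an elementary fact from the theory of perturbed recurrences (compare [5]). Let $a_{k+1}=\lambda a_k+O(\sigma^k)$, with $\lambda,\sigma>0$. If $\lambda<\sigma$, then $a_k=O(\sigma^k)$. If $\lambda>\sigma$, then $a_k=c\lambda^k+O(\sigma^k)$ for some $c$. Both statements follow by summing the increments of $\lambda^{-k}a_k$.

Apply this to the eigencomponents of $u^k$, with $\sigma\in(\rho^2,\rho)$ not an eigenvalue. We obtain $u^k=\sum_{\lambda>\sigma}\lambda^kc^\lambda+O(\sigma^k)$. By the definition of $\rho$, some coefficient is nonzero, and the largest $\lambda$ with $c^\lambda\ne0$ is $\rho$. Hence $u^k=O(\rho^k)$. Nonresonance allows a second application with $\sigma=\rho^2$, which gives
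$$
x^k=\gamma(\rho^k)+O(\rho^{2k}),\qquad \gamma(t):=\sum_{\rho^2<\lambda\le\rho}t^{\log\lambda/\log\rho}\,c^\lambda .
$$

The curve $\gamma$ is definable. Use Lemma 3.1 with $Y=\mathbb R^n$, $\alpha=2$, $\widetilde\gamma(t)=\gamma(\rho t)$ and $t_k=\rho^k$. The bounded sequence $y^k:=\rho^{-2k}(x^k-\gamma(\rho^k))$ satisfies $y^{k+1}=\rho^{-2}R_{t_k}(y^k)$. It converges by Lemma 3.2, which proves (3.1).

It follows that $e=c^\rho/|c^\rho|$ and $v^k/|u^k|^2\to y^*_v/|c^\rho|^2$. Along iterates lying on a track $w$, the same quotient tends to $\frac12\nabla^2w(0)[e,e]$. ∎

## 4. Prescribing the switches when $\mu=\beta$

When $\mu=\beta$ the matrix $G$ can vanish, and the gradient structure of Lemma 3.1 is lost. We exploit this with variables
$$
x=(t,y,z)\in\mathbb R\times\mathbb R^d\times\mathbb R^d .
$$
The current state $\eta$ is stored as $y=t^2\eta$. The proximal step enforces $z=t^6\phi(\eta)$, so a much smaller coordinate holds the next state. The gradient step erases the leading part of $y$ and copies $z$ into it.

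Call $\phi:\mathbb R^d\to\mathbb R^d$ *admissible* if it is a polynomial map of degree at most three, or a compactly supported semialgebraic $C^2$ map. In both cases $t^6\phi(y/t^2)$ extends across $t=0$ to a semialgebraic $C^2$ map whose Jacobian is $O(t^2+|y|^2)$ at the origin. In the first case it is a polynomial with no term of degree below three. In the second, its first and second derivatives are $O(t^4)$ and $O(t^2)$, uniformly in $y$.

Multiply this extension by a compactly supported semialgebraic $C^2$ cutoff equal to one near the origin, and call the result $\Theta(t,y)$.

### 4.1. The smooth term

Define the polynomial
$$
N(x):=t^2+|z+t^6y|^2+50|x|^{14}.
$$

**Lemma 4.1 (A convex potential for the gradient step).** *There is a semialgebraic $C^2$ function $\kappa$ that equals $N^6/12$ near $0$ and satisfies $0\preceq\nabla^2\kappa\preceq\frac14I$ everywhere.*

*Proof.* Put $r:=z+t^6y$. Its second derivative in a direction $\dot x=(\dot t,\dot y,\dot z)$ is $\ddot r=30t^4\dot t^2y+12t^5\dot t\dot y$. For $|x|\le2/5$ we have $|r|\le2|x|$, and hence
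$$
2|\langle r,\ddot r\rangle|\le120|x|^6\dot t^2+48|x|^6|\dot t||\dot y|\le2\dot t^2+576|x|^{12}|\dot y|^2 .
$$
The second derivative of $t^2+50|x|^{14}$ is at least $2\dot t^2+700|x|^{12}|\dot x|^2$. Thus $N$ is convex and nonnegative on this ball, and so is $N^6$.

To extend it, take a piecewise polynomial $C^2$ function $\omega_0$ on $[0,\infty)$ that vanishes on $[0,\frac12]$, with $0\le\omega_0''\le1$ everywhere and $\omega_0''=1$ on $[\frac34,\infty)$. Then $\omega(x):=\omega_0(|x|)$ satisfies $0\preceq\nabla^2\omega\preceq I$, and $\nabla^2\omega\succeq\frac14I$ for $|x|\ge1$.

Let $\chi$ be a compactly supported semialgebraic $C^2$ function equal to one on the unit ball, and set
$$
\kappa(x):=\tfrac1{12}\chi(x/\varepsilon)N(x)^6+\varepsilon^3\omega(x/\varepsilon).
$$
The Hessian of the first term is uniformly $O(\varepsilon^{10})$, and it is positive semidefinite for $|x|\le\varepsilon$. The Hessian of the second lies between $0$ and $\varepsilon I$, and it is at least $\frac\varepsilon4I$ for $|x|\ge\varepsilon$. Any small $\varepsilon>0$ therefore works. ∎

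### 4.2. The nonsmooth term

For a small constant $c>0$, define
$$
\begin{aligned}
q(x)&:=\tfrac12|x|^2-2\kappa(x),\qquad h(x):=\tfrac12|x|^2+cP(x),\\
P(x)&:=\max\{0,|y_1|-t^2\}+\|z-\Theta(t,y)\|_1 .
\end{aligned} \tag{4.1}
$$
Then $\frac12I\preceq\nabla^2q\preceq I$ and $\nabla^2q(0)=I$, so the smallest Lipschitz constant of $\nabla q$ is $\beta=1$.

The function $h$ is the maximum of the $C^2$ functions
$$
\tfrac12|x|^2+c\big(\lambda y_1-|\lambda|t^2+\langle\zeta,z-\Theta(t,y)\rangle\big),\qquad \lambda\in\{0,\pm1\},\quad \zeta\in\{\pm1\}^d. \tag{4.2}
$$
Since $\Theta$ has bounded second derivatives, we can fix $c$ so that all of them are convex. Then $f=q+h$ is semialgebraic and strongly convex.

**Lemma 4.2 ($\mathcal{VU}$-structure).** *The problem (4.1) satisfies (A+) at its minimizer $0$, with $u=(t,y_2,\dots,y_d)$, $v=(y_1,z)$ and $\overline H=2I$. Near $0$, the sets*
$$
\mathcal T_\sigma:=\{x:\ y_1=\sigma t^2,\ z=\Theta(t,y)\},\qquad\sigma=\pm1,
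$$
*are fast tracks.*

*Proof.* All pieces in (4.2) are active at $0$, so $\partial f(0)=\{0\}\times[-c,c]^{d+1}$ in the coordinates $(u,v)$. This identifies $\mathcal U$ and $\mathcal V$, and shows that $0\in\operatorname{ri}\partial f(0)$.

Pieces with $\lambda=1$ and $\lambda=-1$ can be active together only if $t=0$. Hence every $s\in\partial f(x)$ has the form
$$
s=2x-2\nabla\kappa(x)+c\,\nabla\big(\lambda y_1-|\lambda|t^2+\langle\zeta,z-\Theta(t,y)\rangle\big) \tag{4.3}
$$
with $\lambda\in[-1,1]$ and $\zeta\in[-1,1]^d$.

We have $f(u,v)\ge c|v|$ and $f(u,0)=O(|u|^2)$. Thus $v=O(|u|^2)$ whenever $v\in W(u,g)$ and $|g|\le c/2$. If $s_v=g$ at such a point, the $y_1$-component of (4.3) gives $\lambda=O(|g|+|u|^2)$. The $\mathcal U$-component then gives $s_u=2u+O(|u|^2+|u||g|)$. By (2.1), and because $q$ is a polynomial near $0$, assumption (A+) holds.

Each $\mathcal T_\sigma$ is a $C^2$ graph over $\mathcal U$, tangent to $\mathcal U$ at $0$, on which $f=|x|^2-2\kappa$. At its points, (4.3) is a subgradient for all $\zeta\in[-1,1]^d$ and all $\lambda$ between $0$ and $\sigma$.

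For $g=(\sigma c/2,0)$, the equation $s_v=g$ is solved by some $\zeta=O(|u|^2)$ and $\lambda=\sigma/2+O(|u|^2)$. So the points of $\mathcal T_\sigma$ near $0$ are $\mathcal V$-minimizers for this $g$. They are the only ones, by strong convexity. ∎

Where $t\ne0$, the two tracks are disjoint and have different sets of active pieces in (4.2).

### 4.3. The iteration

Put $\Sigma:=[-1,1]\times\mathbb R^{d-1}$ and
$$
X(t,\eta):=\big(t,\ t^2\eta,\ t^6\phi(\eta)\big).
$$
For bounded $\eta$ and small $t>0$, this point lies on $\mathcal T_\sigma$ exactly when $\eta_1=\sigma$.

**Theorem 4.3 (Simulation of a prescribed map).** *Let $\phi$ be admissible, and apply (1.2) to (4.1) with $\mu=\beta=1$. For every $K>0$ there is $\bar t\in(0,\frac1{24}]$ with the following property. If $0<t\le\bar t$, $\eta\in\Sigma$ and $|\eta|\le K$, then $T(X(t,\eta))=X(t^+,\eta^+)$, where*
$$
0<t^+\le t^2,\qquad \eta^+=\operatorname{proj}_\Sigma\big(\phi(\eta)+e\big),\qquad |e|\le t. \tag{4.4}
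$$

*Proof.* For any $x$, put $\xi:=\nabla\kappa(x)$. Then $x-\nabla q(x)=2\xi$, so $p=T(x)$ minimizes $|p-\xi|^2+cP(p)$.

We first show that, for small $\xi$, the point $p$ is a nearest point to $\xi$ in $\mathcal S:=\{P=0\}$. Clip the $y_1$-coordinate of $p$ and then reset its $z$-coordinate. This gives $\hat p\in\mathcal S$ with $|\hat p-p|\le\ell P(p)$, where $\ell$ depends only on the Lipschitz constant of $\Theta$. Comparison with the origin gives $|p-\xi|^2+cP(p)\le|\xi|^2$. Therefore
$$
|\hat p-\xi|^2\le|p-\xi|^2+\ell P(p)\big(2|\xi|+\ell|\xi|^2/c\big).
$$
For small $\xi$ this contradicts the minimality of $p$ unless $P(p)=0$.

Now let $x=X(t,\eta)$. All estimates below are uniform in $|\eta|\le K$. We have $r=z+t^6y=t^6(\phi(\eta)+t^2\eta)$ and $N=t^2(1+O(t^{10}))$. Furthermore,
$$
\begin{aligned}
\tfrac12\partial_tN&=t+6t^5\langle r,y\rangle+350|x|^{12}t=t+O(t^{13}),\\
\tfrac12\nabla_yN&=t^6r+350|x|^{12}y=t^{12}\phi(\eta)+O(t^{14}),\\
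\tfrac12\nabla_zN&=r+350|x|^{12}z=O(t^6).
\end{aligned}
$$
Since $\xi=\frac12N^5\nabla N$, it follows that
$$
\xi_t=t^{11}\big(1+O(t^{10})\big),\qquad \xi_y=t^{22}\big(\phi(\eta)+O(t^2)\big),\qquad \xi_z=O(t^{16}). \tag{4.5}
$$

Write $p=(t^+,y^+,z^+)$. The point $(\xi_t,0,\Theta(\xi_t,0))$ belongs to $\mathcal S$ and is within $O(t^{16})$ of $\xi$. Hence
$$
|p-\xi|=O(t^{16}),\qquad t^+=t^{11}\big(1+O(t^5)\big),\qquad |p|=O(t^{11}).
$$
With $t^+$ fixed, $y^+$ minimizes $|y-\xi_y|^2+|\Theta(t^+,y)-\xi_z|^2$ over the convex set $(t^+)^2\Sigma$. For $\eta^+:=y^+/(t^+)^2$, the first-order condition reads
$$
\eta^+=\operatorname{proj}_\Sigma\left(\frac{\xi_y-\nabla_y\Theta(t^+,y^+)^{\top}(z^+-\xi_z)}{(t^+)^2}\right), \tag{4.6}
$$
where $\nabla_y\Theta$ is the partial Jacobian.

The subtracted term is $O(t^{22}\cdot t^{16})$. By (4.5), the argument of the projection is $\phi(\eta)+O(t^2)$. Finally, $z^+=\Theta(t^+,y^+)=(t^+)^6\phi(\eta^+)$. Taking $\bar t$ small gives (4.4). ∎

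## 5. Application to three switching patterns

In this section $\mu=\beta=1$. Each problem is of the form (4.1), so it is semialgebraic and strongly convex and satisfies (A+). In the first two, near the minimizer, $q$ is a polynomial and $h$ is a maximum of finitely many polynomials.

### 5.1. Alternation

**Theorem 5.1 (Sharpness of $\mu>\beta$).** *There is a problem (4.1) in $\mathbb R^3$, with $\dim\mathcal U=1$, and a nonempty open set of starting points from which the run does not terminate and satisfies $x^k\in\mathcal T_{(-1)^k}$ for all $k\ge1$. For these runs $v^k/|u^k|^2$ does not converge.*

*Proof.* Take $d=1$, $\phi(\eta)=-2\eta$ and $K=1$. By (4.4), $T$ maps $X(t,\pm1)$ to $X(t^+,\mp1)$ whenever $0<t\le\bar t$.

Fix a small $t>0$. Formula (4.6) holds for all $x$ near $X(t,1)$. The argument of its projection is continuous in $x$, and is less than $-1$ at $X(t,1)$. A neighborhood of $X(t,1)$ is therefore mapped to points $X(t^+,-1)$ with $0<t^+\le\bar t$.

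From any such starting point the iterates alternate, and the first component of $v^k/|u^k|^2$ is $(-1)^k$. ∎

Theorem 3.3 applies to this same problem for every $\mu>1$.

### 5.2. Arbitrary itineraries

**Theorem 5.2 (Chaotic switching).** *There is a problem (4.1) in $\mathbb R^5$ with the following property. For every sequence $(\sigma_k)_{k\ge1}$ of signs, there are starting points arbitrarily close to the minimizer such that $x^k\in\mathcal T_{\sigma_k}\setminus\mathcal T_{-\sigma_k}$ for all $k\ge1$.*

*Proof.* Take $d=2$, $K=2$ and $\phi(\eta)=(4\eta_2,\ 8\eta_2^2-4)$. Put $I_\sigma:=\sigma[\frac12,1]$. Fix any $t_0\in(0,\bar t\,]$ and consider the starting points $X(t_0,(1,s))$. As long as Theorem 4.3 applies, write $x^k=X(t_k,\eta^k)$. Both $t_k$ and $\eta^k$ are continuous in $s$.

We construct nested compact intervals $A_k$ such that $s\mapsto\eta_2^k$ maps $A_k$ onto $I_{\sigma_{k+1}}$. Start with $A_0=I_{\sigma_1}$.

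Given $A_0\supset\dots\supset A_k$, Theorem 4.3 applies at steps $0,\dots,k$ for all $s\in A_k$. Where $|\eta^k_2|=\frac12$ it gives $\eta_2^{k+1}\le-1$, and where $|\eta_2^k|=1$ it gives $\eta_2^{k+1}\ge3$. The image of $A_k$ under the continuous function $\eta_2^{k+1}$ thus contains $I_{\sigma_{k+2}}$. Some compact subinterval $A_{k+1}$ is therefore mapped onto $I_{\sigma_{k+2}}$.

Choose $s\in\bigcap_kA_k$. Then $4\sigma_{k+1}\eta_2^k\ge2$ for every $k$, and (4.4) gives $\eta_1^{k+1}=\sigma_{k+1}$. ∎

### 5.3. Undecidability of identification

A two-counter machine has finitely many states $i$ and two counters $a,b\in\{0,1,2,\dots\}$. Its next state $i'$ and its increments $\Delta a,\Delta b\in\{0,\pm1\}$ depend only on $i$ and on which counters are zero. A zero counter is never decreased.

By [22, Chapter 14], there is such a machine for which the following is undecidable: given $j$, does the computation from $(i,a,b)=(1,j,0)$ reach the halting state? We fix this machine, and let its configuration remain unchanged once it halts. The encoding below follows the approach of [23, 3], and is chosen to tolerate the errors in (4.4).

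**Theorem 5.3 (Undecidable switching).** *There is a problem (4.1) in $\mathbb R^7$ for which no algorithm can decide, given $x^0\in\mathbb Q^7$, whether the iterates eventually all lie on one fast track. This remains true under the promise that every iterate lies on $\mathcal T_1\cup\mathcal T_{-1}$.*

*Proof.* Take $d=3$. The configuration $(i,a,b)$ will be represented, approximately, by
$$
(\eta_2,\eta_3)=(4i+3^{-a},\ 3^{-b}).
$$
Let the interval $[\frac34,\frac54]$ stand for a zero counter and $[0,\frac12]$ for a positive one. As $i$ ranges over the states and $I,I'$ range over these two intervals, the compact boxes $[-1,1]\times(4i+I)\times I'$ are pairwise disjoint. Each determines one instruction of the machine. On each box, set
$$
\phi(\eta):=\begin{cases}\big(-2\eta_1,\ \ 4i'+3^{-\Delta a}(\eta_2-4i),\ \ 3^{-\Delta b}\eta_3\big)&\text{if } i \text{ is not the halting state},\\[2pt] (2,\ \eta_2,\ \eta_3)&\text{if it is.}\end{cases}
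$$
Piecewise polynomial $C^2$ cutoffs with disjoint supports extend $\phi$ to an admissible map. Choose $K$ so that the ball of radius $K$ contains the boxes, and choose $\bar t$ rational in Theorem 4.3.

Given $j$, start from
$$
x^0=X(t_0,\eta^0),\qquad t_0=3^{-j}\,\bar t,\qquad \eta^0=(1,\ 4+3^{-j},\ 1).
$$
This point is rational and computable from $j$. Let $(i_k,a_k,b_k)$ be the configuration of the machine after $k$ steps. We show by induction that $x^k=X(t_k,\eta^k)$, with $0<t_k\le6^{-k}t_0$, $\eta_1^k=\pm1$, and
$$
\eta_2^k=4i_k+3^{-a_k}(1+\delta_k),\qquad \eta_3^k=3^{-b_k}(1+\delta_k'),\qquad |\delta_k|,|\delta'_k|\le\tfrac14(1-2^{-k}).
$$

These relations hold for $k=0$. If they hold for $k$, then $\eta^k$ lies in the box of the correct instruction. By (4.4), $t_{k+1}\le t_k/6$ and $\eta_1^{k+1}=\pm1$. Since $a_{k+1}\le j+k+1$,
$$
|\delta_{k+1}-\delta_k|\le3^{a_{k+1}}t_k\le3\,\bar t\,2^{-k}\le\tfrac18\,2^{-k}.
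$$
The same bound holds for $\delta'$, which completes the induction.

Before the machine halts, (4.4) gives $\eta_1^{k+1}=-\eta_1^k$. After it halts, $\eta_1^{k+1}=1$. So if the machine halts, the iterates eventually stay on $\mathcal T_1$.

If it does not halt, they alternate between $\mathcal T_1$ and $\mathcal T_{-1}$ forever. In that case $u^k/|u^k|$ converges to the direction of the $t$-axis, while $v^k/|u^k|^2$ does not converge. Hence no fast track contains a tail of the run. A decision procedure would therefore solve the halting problem for the fixed machine. ∎

The proof also shows that no computable function of $x^0\in\mathbb Q^7$ bounds the identification time of the runs that do settle on $\mathcal T_1$.

## 6. Concluding remarks

A positive definite partial $\mathcal U$-Hessian, together with $0\in\operatorname{ri}\partial f(\bar x)$, does not make the proximal gradient method select a fast track, even for strongly convex semialgebraic data. For semialgebraic problems with $\dim\mathcal U=1$ it does so in the sense of Theorem 3.3 if $\mu>\beta$, and that inequality must be strict. The oscillation that motivated the bivariate $\mathcal U$-Lagrangian in [19] can thus occur in the $\mathcal V$-step alone.

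The runs in Section 5 converge superlinearly, but switching is also compatible with a linear rate. Add a new variable $s$, and add $\frac\alpha2s^2$ to $q$, with $\alpha\in(0,2)$ and $\alpha\ne1$. For $\mu=1$ the new coordinate is multiplied by $1-\alpha$ at each step, and the other coordinates are unaffected. For $\alpha>1$ this also extends the three switching patterns to every prescribed ratio $\beta/\mu\in(1,2)$.

The examples are tuned to the step size and concern exact arithmetic. They limit what an identification theorem can assert, and do not suggest that switching is common in computation. For $\mu>\beta$ and $\dim\mathcal U\ge2$, we have not determined whether Theorem 3.3(ii) holds, or whether resonant step sizes are true exceptions to the convergence of $v^k/|u^k|^2$.
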